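# A Quasi-Polynomial Barrier for Diffusive Mini-Batch Samplers that Integrate Out the Model in Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended stochastic gradient MCMC performs variable selection by summing out the model indicators and running Langevin dynamics on the remaining $p$ continuous parameters, reading $n$ of the $N$ observations per iteration. This paper determines the best cost of that strategy, up to the constant in the exponent, on a normal means problem with a strongly log-concave posterior. We consider time-homogeneous chains on the continuous parameters that read a fresh mini-batch and take small steps of a common size, with controlled fourth moment and Lipschitz mean and root mean square. Suppose the invariant law is within $\delta N^{-1/2}$ of the posterior in Wasserstein distance, $L=\log(p/\delta)$ is large, and $N/n$ exceeds a fixed power of $L$. Then the chain needs $(N/n)^{cL^{3/2}}$ iterations, whatever gradient estimator it uses. A polynomial estimator attains $(N/n)^{CL^{3/2}}$ when $n\ge CL^{3/2}$. A chain that keeps the indicators in its state needs only $N/n$ times a polynomial in $p/\delta$.

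## 1. Introduction

The cost of scanning a large dataset at every step has led to many MCMC algorithms that work with subsamples. They include stochastic gradient algorithms (Welling & Teh, 2011; Ahn et al., 2012), mini-batch Metropolis–Hastings algorithms (Bardenet et al., 2017; Zhang et al., 2020) and piecewise deterministic processes (Bierkens et al., 2019). Song et al. (2020) brought the first group to variable selection. They treat the model as a latent variable, integrate it out, and apply Langevin dynamics to a marginal posterior of fixed dimension. Their algorithm reads a fixed amount of data per iteration, and their analysis suggests that it costs about as much as ordinary stochastic gradient Langevin dynamics.

Known limits on subsampling are of three kinds. Nagapetyan et al. (2017), Brosse et al. (2018), Johndrow et al. (2020) and Pillai et al. (2024) show in various settings that an accurate sampler must do roughly the work of one pass through the data, which is $N/n$ iterations. Zhang et al. (2020) bound from below the batch size of exact, stateless Metropolis–Hastings tests. Chatterji et al. (2022) and Chen et al. (2026) give oracle lower bounds that are polynomial in the noise level and the accuracy, taking an unbiased gradient as given. None of these results rules out a version of the extended algorithm whose cost is linear in $N/n$.

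This paper shows that, among chains with the regularity of a discretized diffusion, the cost exceeds every fixed power of $N/n$ as the error tends to zero. On a strongly log-concave variable selection problem, the optimal number of iterations in this class is

$$(N/n)^{\Theta\{\log^{3/2}(p/\delta)\}},$$

provided that $p/\delta$ is large and that $n$, $N/n$ and the inverse step size exceed fixed powers of $\log(p/\delta)$. The lower bound assumes nothing about the bias or the form of the gradient estimator. To our knowledge it is the first superpolynomial lower bound for a general class of subsampling algorithms on a well-conditioned posterior.

On the same problem, a chain that retains the model indicators has cost linear in $N/n$. Thus collapsing a latent variable, a classical way to improve a Gibbs sampler (Liu, 1994), can be very harmful under mini-batching.

## 2. A Brief Review of Extended Stochastic Gradient Langevin Dynamics

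Let $X$ denote a dataset of $N$ observations. As in Kuo & Mallick (1998), write the regression coefficients as $\beta=\theta*\gamma$, the elementwise product of $\theta\in\mathbb R^p$ and $\gamma\in\{0,1\}^p$. Song et al. (2020) start from the identity

$$\nabla_\theta\log\pi(\theta\mid X)=\sum_\gamma \pi(\gamma\mid\theta,X)\,\nabla_\theta\log\pi(\theta\mid\gamma,X).\tag{1}$$

At each iteration they replace $X$ by $N/n$ copies of a mini-batch, estimate the sum by simulating models, and use the resulting vector $G_t$ in the update

$$\theta^{(t+1)}=\theta^{(t)}+(\epsilon/2)\,G_t+\epsilon^{1/2}\eta_t,\qquad \eta_t\sim N(0,I_p).\tag{2}$$

Their convergence theorem treats $\theta^{(t)}$ as a Markov chain and takes $N\epsilon\to0$. Its condition (A.1) requires $\pi(\theta\mid X)$ to be strongly log-concave and smooth, with curvature of order $N$. Conditions (A.2) and (A.3) are second moment bounds.

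The proof uses the assertion that the log marginal likelihood of the duplicated batch is unbiased for that of $X$. This holds when each observation has its own latent variable. It fails for a model indicator, which all observations share, because the logarithm of a sum over models is not additive in the observations. We ask how far a better choice of $G_t$, or of the whole update, can go.

## 3. The Cost of Integrating Out the Model

### 3.1. A Strongly Log-Concave Selection Problem

Let the rows $X_1,\ldots,X_N$ of $X$ be modelled as independent $N(\theta*\gamma,\sigma^2I_p)$, with known $\sigma^2=1+\log p$. This is a linear regression with orthogonal design. The pairs $(\theta_j,\gamma_j)$ are independent a priori, with

$$\theta_j\mid\gamma_j\sim N(0,\sigma_{\gamma_j}^2),\qquad \sigma_0^{-2}=2N,\qquad \sigma_1^{-2}=(2-\sigma^{-2})N,\qquad \frac{\mathrm{pr}(\gamma_j=1)}{\mathrm{pr}(\gamma_j=0)}=\frac{\sigma_1}{\sigma_0}.$$

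The data are generated with $\beta=0$. Put

$$u=N^{1/2}\theta,\qquad z_j=N^{1/2}\bar X_j/\sigma^2\sim N(0,\sigma^{-2}),$$

where $\bar X_j$ is the mean of column $j$. The joint posterior is proportional to $\prod_j\exp(-u_j^2+\gamma_ju_jz_j)$. The marginal posterior of $u$ is therefore $\pi_*=\prod_j\mu_{z_j}$, where

$$\mu_z(x)=\frac{e^{-x^2}(1+e^{xz})}{\pi^{1/2}(1+e^{z^2/4})},\qquad s(x,z):=\partial_x\log\mu_z(x)=-2x+\frac{z}{1+e^{-xz}}.\tag{3}$$

Let $\mathcal G=\{\max_j|z_j|\le2\}$. Since $\mathrm{pr}(|z_j|>2)\le0.046\,p^{-2}$, we have $\mathrm{pr}(\mathcal G)\ge0.95$. On $\mathcal G$ we have $1\le-\partial_xs\le2$, so (A.1) holds with curvature between $N$ and $2N$. Conditions (A.2) and (A.3) also hold.

An algorithm will be required to work only on $\mathcal G$. All distances are measured on the scale of $u$, where the posterior standard deviations are of order one.

A *mini-batch* $X_B$ consists of at most $n$ rows, whose indices are chosen independently of the data and of the past. We write $\omega$ for any further independent randomness. The first result applies to every gradient estimator and needs no regularity.

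**Proposition 1.** *Let $p=1$ and $x\ge1$, and let $\hat s$ be any square-integrable function of $(X_B,\omega)$. Put $\mathrm{bias}^2=E[\{E(\hat s\mid X)-s(x,z_1)\}^21_{\mathcal G}]$. For every even $k\ge2$,*

$$\mathrm{bias}+(n/N)^{k/2}(E\hat s^2)^{1/2}\ \ge\ x^{-2}\exp[-k\operatorname{arsinh}\{\pi/(2x)\}].\tag{4}$$

Taking $x$ large and letting $k\to\infty$ shows that, for any $n<N$, no estimator with finite variance is unbiased at every $x$. Proposition 1 does not yet bound the cost of sampling, because a chain might offset a biased gradient by state-dependent noise or by interaction between coordinates.

### 3.2. The Lower Bound

Consider any time-homogeneous chain

$$u^{(t+1)}=u^{(t)}+\Delta(u^{(t)},X_{B_t},\omega_t).\tag{5}$$

For a scale $h>0$, define its drift and its root mean square step by

$$b_j(u,X)=h^{-1}E(\Delta_j\mid u,X),\qquad d_j(u,X)=\{h^{-1}E(\Delta_j^2\mid u,X)\}^{1/2}.$$

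We call the chain *$(h,\Lambda)$-diffusive* if there is a function $\lambda=\lambda(X)\ge1$ with $E\lambda^4\le\Lambda^4$ for which the following conditions hold.

**(B.1)** For all $j$, $u$ and $X$, we have $E(\Delta_j^4\mid u,X)\le\lambda^4h^2(1+|u_j|)^4$. For $X\in\mathcal G$, we also have $d_j(u,X)\ge1$.

**(B.2)** For $X\in\mathcal G$, the maps $b(\cdot,X)$ and $d(\cdot,X)$ from $\mathbb R^p$ to $\mathbb R^p$ are $\lambda$-Lipschitz.

Condition (B.1) says that the steps have size about $h^{1/2}$. Condition (B.2) is the usual assumption on the coefficients of an Euler scheme. For the update (2) one can take $h=N\epsilon/2$ when the gradient noise does not dominate the injected noise. The definition also allows non-Gaussian steps, drifts that are not gradients, and steps whose noise comes entirely from subsampling.

We call the chain *$\delta$-accurate* if it has invariant laws $\nu_X$ with

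$$E\{W_2^2(\nu_X,\pi_*)1_{\mathcal G}\}\le\delta^2,$$

where $W_2$ is the second order Wasserstein distance. Throughout, $0<\delta\le1/3$ and $L=\log(p/\delta)$. We write $\pi_t$ for the law of $u^{(t)}$ given $X$ when $u^{(0)}=0$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let the chain (5) be $(h,\Lambda)$-diffusive and $\delta$-accurate, with $\Lambda\ge2$ and*

$$\max(h,\ n/N,\ \delta/p)\le(\Lambda L)^{-C_0}.\tag{6}$$

*Then:*

*(i) $h\le(n/N)^{2c_0L^{3/2}}$;*

*(ii) with probability at least $3/4$ over the data, $X\in\mathcal G$ and $W_2(\pi_t,\pi_*)\ge p^{1/2}/2$ for all $t\le(N/n)^{c_0L^{3/2}}$.*

Part (i) says that an accurate chain must take extremely small steps, and part (ii) converts this into a number of iterations.

For example, let $p=1$, keep $\Lambda$ fixed, and let $h\to0$ and $n/N\to0$. If the error tends to zero, however slowly, the number of iterations exceeds every power of $N/n$. To see this, apply the theorem with a sequence $\delta\to0$ that dominates the error and decreases slowly enough for (6).

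In high dimension a constant error is enough. If $\Lambda$ is fixed, $\delta=1/3$, and $p$, $N/n$ and $1/h$ are at least fixed positive powers of $N$, the cost is at least $N^{c(\log N)^{3/2}}$ for some $c>0$. This includes cases where $n$ is much larger than $p$.

The proof is in the Appendix. It tests stationarity against a function of both the state and the data. That function is almost uncorrelated with anything computed from a mini-batch, but its correlation with the score is bounded below in terms of the complex poles of (3).

### 3.3. A Matching Algorithm

Put $U=4L^{1/2}$ and $k=\lceil32L^{3/2}\rceil$. For $|x|\le U$, let

$$P(x,z)=\sum_{m=0}^k\alpha_m(x)z^m$$

be the Chebyshev series of $z\mapsto z/(1+e^{-xz})$ on $[-2,2]$, truncated at degree $k$. Let $\bar x$ be the point of $[-U,U]$ nearest to $x$.

**Algorithm 1** (Langevin dynamics with a polynomial gradient estimator).

(i) *Subsampling.* Draw $k$ independent groups of $\lfloor n/k\rfloor$ rows with replacement. Let $\hat z^{(i)}$ be $N^{1/2}/\sigma^2$ times the mean of group $i$.

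(ii) *Estimating the gradient.* Set $\hat g_j=-2u_j+\sum_{m=0}^k\alpha_m(\bar u_j)\prod_{i=1}^m\hat z_j^{(i)}$.

(iii) *Updating.* Set $u\leftarrow u+h\hat g+(2h)^{1/2}\eta$, where $\eta\sim N(0,I_p)$ and $h=(n/N)^{5k}$.

**Theorem 2.** *Suppose that $n\ge k$ and $\max(n/N,\delta/p)\le(4L)^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. Then Algorithm 1 is $(h,4)$-diffusive and $\delta$-accurate. Moreover, $E\{W_2^2(\pi_t,\pi_*)1_{\mathcal G}\}\le\delta^2$ for all $t\ge(N/n)^{10k}$.*

The power $3/2$ in Theorem 1 therefore cannot be improved. It arises because the score must be accurate for $|x|$ up to order $L^{1/2}$. There its poles lie at distance of order $L^{-1/2}$ from the real $z$-axis, and polynomial approximation to accuracy $e^{-L}$ needs degree of order $L^{3/2}$.

### 3.4. Keeping the Model in the State

At $u_j=0$ the likelihood does not depend on $\gamma_j$, so the indicator can be redrawn there without reading any data. This idea underlies the piecewise deterministic samplers of Chevallier et al. (2023) and Bierkens et al. (2023). We use a Langevin version of it to identify the cause of the lower bound.

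**Algorithm 2** (Langevin dynamics with retained indicators). Start from $(u,\gamma)=(0,0)$.

(i) *Subsampling.* Draw $n$ rows with replacement, and let $\hat z$ be $N^{1/2}/\sigma^2$ times their mean.

(ii) *Updating $u$.* Set $u\leftarrow u+h(-2u+\gamma*\hat z)+(2h)^{1/2}\eta$.

(iii) *Refreshing $\gamma$.* With probability $\kappa$, replace every $\gamma_j$ for which $|u_j|\le w$ by an independent fair coin.

**Theorem 3.** *Let $1\le n\le N$, and let $w=c\,\delta p^{-1/2}$ for a sufficiently small absolute constant $c$. Take $h=(n/N)w^{12}$ and $\kappa=hw^{12}$. Then Algorithm 2 satisfies $E\{W_2^2(\pi_t,\pi_*)1_{\mathcal G}\}\le\delta^2$ for all $t\ge8(N/n)w^{-26}$.*

The powers of $w$ have not been optimized. On this problem, one stored bit per variable reduces the exponent of $N/n$ from order $L^{3/2}$ to one.

## 4. An Illustrative Example

Take $p=1$ and $N/n=250$, the ratio in the linear regression experiment of Song et al. (2020). Table 1 evaluates (4) at $x=1$. For comparison, the mini-batch gradient given $\gamma=1$ has variance about 250.

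**Table 1.** *Lower bounds on the second moment of any mini-batch estimator of the marginal score*

| Permitted bias | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|---|---|---|---|---|
| Value of $k$ in (4) | 2 | 4 | 6 | 8 | 10 |
| $E\hat s^2$ is at least | $3.5\times10^2$ | $1.5\times10^5$ | $6.3\times10^7$ | $2.6\times10^{10}$ | $1.1\times10^{13}$ |

The duplicated-batch estimator has moderate variance and a large bias. With exact model draws its drift is $b(u)=E\{s(u,\hat z)\mid X\}$. The slope of $b$ at zero is typically of order $N/n$, which is too large for (6), so we treat this estimator directly.

For an invariant law with finite variance, $0=E(2u\Delta+\Delta^2)$ gives $E\{ub(u)\}\le0$. Since $y/(1+e^{-y})\ge\max(y,0)-1$, it follows on $\mathcal G$ that

$$2Eu^2+1\ \ge\ \tfrac12E|u|\,\{E(|\hat z|\mid X)-2\}.$$

A law within $1/3$ of $\pi_*$ has $Eu^2\le2.43$ and $E|u|\ge0.23$. Hence no learning rate achieves that accuracy once $E(|\hat z|\mid X)$, which is typically of order $(N/n)^{1/2}$, exceeds 55.

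## 5. Discussion

This paper has shown that the identity (1), although exact for the full data, combines poorly with mini-batches of bounded size. For diffusive chains on the problem of §3.1, no choice of gradient estimator gives polynomial cost under (6), and Algorithm 1 is optimal up to the constant in the exponent.

The restrictions matter. The test problem can be solved by one pass through the data, so the lower bound concerns a design of algorithm. It does not cover chains with additional state, such as momentum, running averages or a model carried between iterations. Nor does it cover time-varying update rules, precomputed control variates, or occasional full batches. Theorem 3 shows that some restriction on the state is necessary, and condition (B.2) prevents a chain from hiding such state in remote digits of $u$. Missing data that are local to each observation are unaffected. The constants in Theorem 1 are far from optimal, so Proposition 1 is the more useful statement at moderate accuracy.

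It remains open whether the bound extends to the usual momentum variants, and whether Algorithm 2 has a comparable guarantee for correlated designs.

## Appendix

Throughout, $\rho=n/N$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letters $c$ and $C$ denote positive absolute constants that may change between lines and do not depend on $C_0$.

### A.1. Two Lemmas

Signed measures that annihilate polynomials are a standard tool in functional estimation (Lepski et al., 1999; Cai & Low, 2011). Lemma 1 constructs one for (3). We use Bernstein's classical estimate, obtained by shifting the contour. If $F$ is even, $2\pi$-periodic, and analytic with $|F|\le A$ on $|\operatorname{Im}t|\le a$, then

$$\Big|\int_0^\pi F(t)\cos mt\,dt\Big|\le\pi Ae^{-ma}.\tag{7}$$

**Lemma 1.** *Let $0<r\le2$ and $x\ge1$, let $k\ge2$ be even, and put $y=\pi/(xr)$. Define*

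$$\chi(z)=(-1)^{k/2+1}\sin\{(k+1)\arccos(z/r)\}\,1(|z|\le r),\qquad I(x)=\int\chi(z)s(x,z)\,dz.$$

*Then:*

*(i) $\int\chi Q=0$ for every polynomial $Q$ of degree less than $k$;*

*(ii) $I(x)\ge\pi^2x^{-2}(1+y^2)^{-1/2}e^{-k\operatorname{arsinh}y}$;*

*(iii) for every polynomial $Q$,*

$$\Big|\int\chi(z)s(x,z)Q(z)\,dz\Big|\le18(x+k)x^2r^{-1}I(x)\max_{z\in\mathbb C,\,|z|\le4}|Q(z)|.$$

*Proof.* The substitution $z=r\cos t$ gives

$$\int\chi F=(-1)^{k/2+1}\frac r2\int_0^\pi\{\cos kt-\cos(k+2)t\}F(r\cos t)\,dt,\tag{8}$$

which proves (i).

For (ii), write $s(x,z)=-2x+z/2+(z/2)\tanh(xz/2)$ and put $y_l=(2l+1)y$. The partial fraction expansion of $\tanh$ gives, uniformly in $t$,

$$\frac z2\tanh\frac{xz}2=\frac2x\sum_{l\ge0}\Big(1-\frac{y_l^2}{\cos^2t+y_l^2}\Big).$$

For even $m$, the Poisson kernel formula gives

$$\int_0^\pi\frac{\cos mt}{\cos^2t+y_l^2}\,dt=\frac{(-1)^{m/2}\pi\,e^{-m\operatorname{arsinh}y_l}}{y_l(1+y_l^2)^{1/2}}.$$

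Substituting into (8),

$$I(x)=\frac{\pi r}x\sum_{l\ge0}\frac{y_l}{(1+y_l^2)^{1/2}}\big\{e^{-k\operatorname{arsinh}y_l}+e^{-(k+2)\operatorname{arsinh}y_l}\big\}.$$

Every term is positive, and the first one proves (ii).

For (iii), let $a=(1-1/k)\operatorname{arsinh}y$ and $|\operatorname{Im}t|\le a$. Then $z=r\cos t$ satisfies $|z|\le r(1+y^2)^{1/2}<4$. By convexity of $\sinh$, we also have $|\operatorname{Im}(xz)|\le\pi(1-1/k)$. Hence $|1+e^{-xz}|\ge\sin(\pi/k)\ge2/k$, and $|s(x,z)|\le2(x+k)$. By (7) and (8), the integral in (iii) is at most

$$2\pi r(x+k)e^{-ka}\max|Q|\ \le\ 4\pi r(x+k)(1+y^2)^{1/2}e^{-k\operatorname{arsinh}y}\max|Q|.$$

Now use (ii) and $rx^2(1+y^2)\le(4+\pi^2)x^2/r$. ∎

Let $e_m$ be the orthonormal Hermite polynomials for $N(0,1)$. Their recurrence $(m+1)^{1/2}e_{m+1}(v)=ve_m(v)-m^{1/2}e_{m-1}(v)$ gives

$$|e_m(v)|\le(1+|v|)^m\qquad(v\in\mathbb C).\tag{9}$$

**Lemma 2.** *Let $F(z_j)=\sum_mF_me_m(\sigma z_j)$ be square-integrable. Let $A$ be a square-integrable function of a mini-batch, of the columns of $X$ other than column $j$, and of independent randomness. Then*

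$$|E\{F(z_j)A\}-F_0EA|\le\Big(\sum_{m\ge1}\rho^mF_m^2\Big)^{1/2}\|A\|_2.$$

*Proof.* Condition on the batch indices, and let $\rho'N\le n$ be the number of distinct ones. Then $\sigma z_j=\rho'^{1/2}V+(1-\rho')^{1/2}V'$, where $V$ and $V'$ are standard normal, $V$ is determined by the batch, and $V'$ is independent of all arguments of $A$. By Mehler's formula, the conditional mean of $F(z_j)$ given these arguments is $\sum_m\rho'^{m/2}F_me_m(V)$. Apply the Cauchy–Schwarz inequality. ∎

Let $\varphi$ be the $N(0,\sigma^{-2})$ density and put $H=\chi/\varphi$. By Lemma 1(i), the Hermite coefficients of $H$ vanish below degree $k$. For $A$ as in Lemma 2, it follows that

$$|E\{H(z_j)A\}|\le\rho^{k/2}\|H(z_j)\|_2\|A\|_2.\tag{10}$$

### A.2. Proof of Proposition 1

Here $\sigma=1$. Take $r=2$, so that $\|H(z_1)\|_2^2\le\int_{-2}^2\varphi^{-1}<25$ and $H$ vanishes off $\mathcal G$. By (10),

$$I(x)=E[H\{s-E(\hat s\mid X)\}]+E(H\hat s)\le5\,(\mathrm{bias}+\rho^{k/2}\|\hat s\|_2).$$

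Since $y\le\pi/2$, we have $\pi^2(1+y^2)^{-1/2}>5$, and Lemma 1(ii) gives (4). ∎

### A.3. Proof of Theorem 1

By (6), $e^{-L}\le2^{-C_0}$, so $L$ may be assumed larger than any given absolute constant. Also $\sigma^2\le1+L$ and $\delta p^{-1/2}\le e^{-L/2}$.

Fix $1\le U\le L$, $1/L\le r\le2$ and an even integer $2\le k\le L^2$. These will be chosen in Step 4 and are unrelated to the parameters of Algorithm 1. Let $\psi$ be the translate to $[U,U+1]$ of a fixed smooth probability density supported in $[0,1]$. Define

$$f(x,z)=H(z)\int_{-\infty}^x\frac{\psi(v)}{\mu_z(v)}\,dv,$$

and let primes denote derivatives in $x$. Then

$$\mu_zf'=\psi H,\qquad \mu_zf''=(\psi'-\psi s)H.\tag{11}$$

For $|z|\le2$ we have $1/\mu_z(x)\le Ce^{x^2}$, $|s|\le2|x|+2$ and $|s'|\le2$. Hence $H$, $f$, $f'$, $f''$ and $f'''$ are all bounded in absolute value by

$$M=C\exp(5U^2+\sigma^2r^2/2).$$

Put

$$S(u,X)=\frac1p\sum_{j=1}^p\Big\{b_j(u,X)f'(u_j,z_j)+\tfrac12d_j(u,X)^2f''(u_j,z_j)\Big\}.$$

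Given $X\in\mathcal G$, let $(u,v)$ be an optimal coupling of $\nu_X$ and $\pi_*$, and let $W=W_2(\nu_X,\pi_*)$.

*Step 1: the mean of $S$ under the invariant law is small.* By invariance, $f(u_j+\Delta_j,z_j)-f(u_j,z_j)$ has mean zero given $X$. We bound the conditional mean of its second order Taylor remainder, using $E(|\Delta_j|^3\mid u,X)\le\lambda^3h^{3/2}(1+|u_j|)^3$.

If $|u_j|\le4U$, the bound is $CMU^3\lambda^3h^{3/2}$. If $|u_j|>4U$, then $f'$ and $f''$ vanish at $u_j$, and $f$ changes only when $|\Delta_j|\ge|u_j|/2$. Markov's inequality then gives the same bound. Dividing by $h$ and averaging,

$$|E\{S(u,X)1_{\mathcal G}\}|\le CMU^3\Lambda^3h^{1/2}.\tag{12}$$

*Step 2: transfer to the posterior.* Condition on $X\in\mathcal G$, and suppress the arguments $X$ and $z_j$. Each $v_j$ is a mixture of $N(0,1/2)$ and $N(z_j/2,1/2)$. Thus $p/2\le E|v|^2\le2p$ and $Ev_j^4\le C$. Invariance gives $\int b\,d\nu_X=0$, so (B.2) implies

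$$|b(x)|\le\lambda\{|x|+(2p)^{1/2}+W\}\qquad(x\in\mathbb R^p).\tag{13}$$

Write $f'(u)$ for the vector with entries $f'(u_j,z_j)$. Then $|f'(u)|\le Mp^{1/2}$, and $f'(u)-f'(v)$ has $L^2$ norm at most $2M\min(W,p^{1/2})$. Therefore

$$E|b(u)\cdot f'(u)-b(v)\cdot f'(v)|\le\lambda Mp^{1/2}W+C\lambda M(p^{1/2}+W)\min(W,p^{1/2})\le C\lambda Mp^{1/2}W.$$

Next, $d_j(u)\le\lambda(1+|u_j|)$, and $f''$ is supported in $[U,U+1]$. So

$$|d_j(u)^2f''(u_j)-d_j(v)^2f''(v_j)|\le M\lambda(U+3+|v_j|)\,|d_j(u)-d_j(v)|+M\lambda^2(1+|v_j|)^2|u_j-v_j|.$$

By (B.2) and the Cauchy–Schwarz inequality, the sum over $j$ has mean at most $CMU\lambda^2p^{1/2}W$. Averaging over the data and using $E(\lambda^2W1_{\mathcal G})\le\Lambda^2\delta$,

$$|E[\{S(u,X)-S(v,X)\}1_{\mathcal G}]|\le CMU\Lambda^2\delta p^{-1/2}.\tag{14}$$

*Step 3: the mean of $S$ under the posterior.* Fix $j$ and let $\mathcal G_j=\{|z_i|\le2\text{ for all }i\ne j\}$. Since $H(z_j)=0$ for $|z_j|>2$, we may replace $\mathcal G$ by $\mathcal G_j$ in the $j$th term of $S$.

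Let $v^x$ have $j$th coordinate $x$, and draw its other coordinates independently from $\mu_{z_i}$. Put

$$A_x=h^{-1/2}\Delta_j(v^x,X_B,\omega)1_{\mathcal G_j}.$$

This variable depends on column $j$ only through the mini-batch, so Lemma 2 applies to $A_x$ and to $A_x^2$. For $x\in[U,U+1]$, condition (B.1) gives $\|A_x\|_4\le3U\Lambda$ and $EA_x^2\ge\mathrm{pr}(\mathcal G)\ge0.95$.

Integrating over $v_j=x$ and using (11), the mean of the $j$th term equals

$$\int\Big[h^{-1/2}\psi(x)E(HA_x)+\tfrac12\psi'(x)E(HA_x^2)-\tfrac12\psi(x)E\{s(x,z_j)HA_x^2\}\Big]dx,$$

where $H=H(z_j)$. By (10), the first two terms contribute at most $CMU^2\Lambda^2\rho^{k/2}h^{-1/2}$ in absolute value.

For the third term, take $F=s(x,\cdot)H$ in Lemma 2. Its Hermite coefficients are $F_m=\int\chi(z)s(x,z)e_m(\sigma z)\,dz$. Thus $F_0=I(x)$, and Lemma 1(iii) and (9) give $|F_m|\le CL^5(5\sigma)^mI(x)$. By (6), $5\sigma\rho^{1/2}\le1/2$, and

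$$E(FA_x^2)\ge I(x)\big(0.95-C\Lambda^2L^8\rho^{1/2}\big)\ge I(x)/2.$$

Consequently

$$E\{S(v,X)1_{\mathcal G}\}\le-\tfrac14\min_{U\le x\le U+1}I(x)+CMU^2\Lambda^2\rho^{k/2}h^{-1/2}.\tag{15}$$

By Lemma 1(ii), the minimum is at least $crU^{-2}\exp[-k\operatorname{arsinh}\{\pi/(Ur)\}]$. Combining (12), (14) and (15), and writing $K=C\Lambda^3L^6$, we obtain

$$\exp\Big(-k\operatorname{arsinh}\frac\pi{Ur}\Big)\le Ke^{5U^2+\sigma^2r^2/2}\big(e^{-L/2}+h^{1/2}+\rho^{k/2}h^{-1/2}\big).\tag{16}$$

*Step 4: proof of part (i).* Let $c_0=1/2600$, and suppose that $h>\rho^{2c_0L^{3/2}}$. Let $k$ be the least positive even integer with $\rho^{k/2}\le h$. Then

$$k\le4c_0L^{3/2}+2\le6c_0L^{3/2},$$

and the last term in the parentheses in (16) is at most $h^{1/2}$. We apply (16) twice.

First take $U=1$ and $r=1/\sigma$. We have $e^{\operatorname{arsinh}(\pi\sigma)}\le8\sigma\le\rho^{-1/8}$, and $\rho^{(k-2)/2}>h$ by minimality of $k$. The left side of (16) is therefore at least $(8\sigma)^{-2}h^{1/4}$. Hence

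$$h^{1/4}\le CLK\,(e^{-L/2}+h^{1/2}).$$

By (6), $CLKh^{1/4}\le1/2$ and $2CLK\le e^{L/4}$. It follows that $h\le e^{-L}$.

Now take $U=L^{1/2}/8$ and $r=1/4$, so that $5U^2+\sigma^2r^2/2\le L/8$. Then (16) and (6) give

$$\exp(-32\pi kL^{-1/2})\le3Ke^{L/8-L/2}\le e^{-L/4}.$$

Thus $k\ge L^{3/2}/(128\pi)>6c_0L^{3/2}$, a contradiction.

*Step 5: proof of part (ii).* The event $\mathcal G\cap\{\lambda\le2\Lambda,\ W\le1\}$ has probability at least $0.95-1/16-1/9>3/4$. On this event put $m_t^2=E(|u^{(t)}|^2\mid X)$. By (13) and (B.1),

$$m_{t+1}^2=m_t^2+hE\big\{2u^{(t)}\cdot b(u^{(t)})+|d(u^{(t)})|^2\mid X\big\}\le m_t^2+C\Lambda^2h(p+m_t^2).$$

Hence $m_t^2\le p\{\exp(C\Lambda^2th)-1\}$. If $t\le\rho^{-c_0L^{3/2}}$, then $th\le\rho$ by part (i), and $m_t\le p^{1/2}/5$ by (6). Finally,

$$W_2(\pi_t,\pi_*)\ge(p/2)^{1/2}-m_t\ge p^{1/2}/2.\qquad∎$$

### A.4. Proof of Theorem 2

*Approximation.* Put $\zeta(x,z)=z/(1+e^{-xz})$. Let $|x|\le U$, $z=2\cos t$ and $|\operatorname{Im}t|\le1/(2U)$. Then $|\operatorname{Im}(xz)|<\pi/2$, so $|1+e^{\pm xz}|\ge1$ and $|\zeta|+|\partial_x\zeta|\le C$. By (7), the $m$th Chebyshev coefficients of $\zeta$ and $\partial_x\zeta$ are at most $Ce^{-m/(2U)}$. Hence, for $|x|\le U$ and real $|z|\le2$,

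$$|P-\zeta|+|\partial_xP-\partial_x\zeta|\le CUe^{-k/(2U)}\le e^{-3L}.\tag{17}$$

Expanding the Chebyshev polynomials in monomials gives $|\alpha_m|+|\alpha_m'|\le C^k$.

The groups are independent given $X$, so the drift is exactly $b_j=-2u_j+P(\bar u_j,z_j)$. On $\mathcal G$ we have $0\le\partial_x\zeta\le1$. By (17), the difference quotients of $b_j$ lie in $[-2.1,-0.9]$.

Write $s(v)$ for the vector with entries $s(v_j,z_j)$. Under $\pi_*$ we have $\mathrm{pr}(|v_j|>U)\le e^{-(U-1)^2}\le e^{-9L}$. Together with (17), this gives

$$\int|b-s|^2\,d\pi_*\le Cpe^{-6L}\qquad\text{on }\mathcal G.\tag{18}$$

*Moments.* For independent centred $\xi_i$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum\xi_i\|_q\le Cq^{1/2}(\sum\|\xi_i\|_q^2)^{1/2}$. Apply it given $X$, and then average over the Gaussian data. This yields

$$\|\hat z_j^{(i)}\|_{4k}\le Ck(k/\rho)^{1/2}\le\rho^{-1}.$$

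Define

$$Y=\sum_{j=1}^p\sum_{m=0}^k\sup_{|x|\le U}\{|\alpha_m(x)|+|\alpha_m'(x)|\}\prod_{i=1}^m|\hat z_j^{(i)}|,\qquad \tau(X)=h^{1/2}E(Y^4\mid X)^{1/4}.$$

By Hölder's inequality and $p\le e^k$, we have $\|Y\|_4\le pC^k\rho^{-k}\le\rho^{-2k}$. Hence $\|\tau\|_4\le\rho^{k/2}\le e^{-3L}$.

The increments of Algorithm 1 satisfy $d_j^2\ge2$ and

$$E(\Delta_j^4\mid u,X)^{1/4}\le h^{1/2}(2+2|u_j|+\tau),\qquad |\Delta(u)-\Delta(v)|\le h(2+Y)|u-v|,$$

where the last bound uses the same batch and noise at $u$ and $v$. By Minkowski's inequality, $d$ is $(2+\tau)$-Lipschitz. Thus (B.1) and (B.2) hold with $\lambda=3+\tau$ and $\Lambda=4$.

*Convergence.* We use the synchronous coupling of Dalalyan & Karagulyan (2019). Fix $X\in\mathcal G$. Let $v_a$, $a\ge0$, be the stationary Langevin diffusion with drift $s$ and noise coefficient $2^{1/2}$, driven by the Brownian motion that supplies the Gaussian noise of the algorithm. Put $D_t=u^{(t)}-v_{th}$. Then

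$$D_{t+1}=\big[D_t+h\{b(u^{(t)})-b(v_{th})\}\big]+h\{\hat g-b(u^{(t)})\}+\int_{th}^{(t+1)h}\{b(v_{th})-s(v_a)\}\,da.$$

The first term has norm at most $(1-0.9h)|D_t|$. The second is centred given the past and has mean square at most $h\tau^2$. The third has mean square at most $Ch^2p(e^{-6L}+h)$, by (18) and because $s$ is 2-Lipschitz. Young's inequality, with weights $1+h/2$ and $1+2/h$, gives

$$E(|D_{t+1}|^2\mid X)\le(1-h)E(|D_t|^2\mid X)+Ch(\tau^2+pe^{-6L}).$$

Therefore

$$W_2^2(\pi_t,\pi_*)\le2pe^{-ht}+C(\tau^2+pe^{-6L}).$$

For $t\ge h^{-2}=(N/n)^{10k}$, the right side has mean at most $Cpe^{-6L}\le\delta^2$.

For each $X\in\mathcal G$ the chain is Feller, has a positive transition density, and has bounded second moments. It therefore has a unique invariant law, which is the weak limit of the Cesàro averages of $\pi_t$. Convexity and lower semicontinuity of $W_2^2$ give $\delta$-accuracy. ∎

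### A.5. Proof of Theorem 3

All couplings below are constructed given $X$, and all expectations are restricted to $\mathcal G$. Given $X$, the errors $\hat z_j-z_j$ are centred and independent across iterations. Their unconditional mean square is at most $1/\rho$. Unrolling the linear recursion for $u$ shows that $E(u_j^{(t)})^2\le C$ for all $t$, even conditionally on the refreshment times.

Put $J=\lceil w^{-2}\rceil$, so that $t\kappa\ge4J$. By Chebyshev's inequality, at least $J+1$ refreshments occur by time $t$, except with probability $Cw^2$. The exceptional event depends only on the refreshment times. Using an independent coupling on it contributes at most $Cpw^2$ to the mean squared distance.

Otherwise let $t_0<\cdots<t_J$ be the last $J+1$ refreshment times, and put $t_{J+1}=t$. Let $\gamma^{[i]}$ be the model just after time $t_i$. Reading time backwards shows that each gap $\ell_i=t_i-t_{i-1}$ takes any given value with probability at most $\kappa$. Hence $Ee^{-4h\ell_i}\le C\kappa/h=Cw^{12}$.

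The model is constant within a gap. Solving the recursion there gives

$$u^{(t_i)}=\gamma^{[i-1]}*z/2+\xi_i+R_i,\qquad ER_{ij}^2\le C(Ee^{-4h\ell_i}+h/\rho)\le Cw^{12}.\tag{19}$$

Here the $\xi_i$ are independent $N(0,I_p/2)$ vectors, obtained by rescaling the Gaussian noise accumulated in each gap. If the last gap is empty, $\xi_{J+1}$ is drawn afresh.

Define a second sequence with $\tilde\gamma^{[0]}=\gamma^{[0]}$. It is refreshed with the same coins, but uses $\tilde\gamma^{[i-1]}*z/2+\xi_i$ in place of $u^{(t_i)}$. A first disagreement in coordinate $j$ at time $t_i$ requires either that $|R_{ij}|>w^4$, or that $\tilde\gamma_j^{[i-1]}z_j/2+\xi_{ij}$ lies within $w^4$ of $\pm w$. Each event has probability at most $Cw^4$. Therefore

$$\mathrm{pr}(\gamma_j^{[J]}\ne\tilde\gamma_j^{[J]})\le CJw^4\le Cw^2.$$

Given $X$, the refreshment times and $\gamma^{[0]}$, the coordinates of $\tilde\gamma$ are independent two-state chains. Coordinate $j$ leaves state $g\in\{0,1\}$ with probability

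$$q_g=\frac1{2\pi^{1/2}}\int_{-w}^we^{-(x-gz_j/2)^2}dx\ \ge\ cw.$$

Its stationary odds are $q_0/q_1=e^{z_j^2/4}\{1+O(w^2)\}$, while the posterior odds are $e^{z_j^2/4}$. After $J$ steps its law is within $e^{-c/w}+Cw^2\le Cw^2$ of the posterior law of $\gamma_j$ in total variation.

We can thus couple $\tilde\gamma^{[J]}$ coordinatewise to a posterior draw $\gamma^*$ that is independent of $\xi_{J+1}$, with $\mathrm{pr}(\gamma_j^*\ne\gamma_j^{[J]})\le Cw^2$. The vector $\gamma^**z/2+\xi_{J+1}$ has law $\pi_*$ given $X$. By (19),

$$E\{W_2^2(\pi_t,\pi_*)1_{\mathcal G}\}\le Cpw^2\le\delta^2.\qquad∎$$
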